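# Minimax trend regression for spatial data on $\mathbb R^d$ with Lévy-driven errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the minimax rate for estimating a smooth spatial trend from $n$ noisy observations at irregularly spaced sites in a region of volume $A_n\ll n$, when the errors form a Lévy-driven moving average random field. Series and kernel estimators converge at Stone's rates with $A_n$ in place of $n$. We show that no linear estimator can improve on this $L^2$ rate, but that nonlinear estimators can. Under a growth condition on $A_n$, the optimal uniform and $L^2$ rates are Stone's rates for an effective sample size $N_n\in[A_n,n]$, which we give explicitly for every symmetric unimodal Lévy noise with finite variance. For a kernel of order $\alpha$ and a pure-jump noise of activity index $\beta\in(0,2)$,
$$N_n\asymp A_n^{1-\gamma}n^{\gamma},\qquad \gamma=\frac{d(2-\beta)}{d(2-\beta)+2\alpha\beta}.$$
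For compound Poisson noise, spatial dependence has no effect on the rates. A nonlinear series estimator attains the optimal rates without knowledge of the kernel, the Lévy measure or the sampling density, and yields confidence surfaces of optimal width. The results cover Matérn and continuous autoregressive moving average random fields.

## 1. Introduction

Environmental and economic variables are now often recorded at many sites within each correlation length of the underlying process. A basic question for such data is how much the additional sites reveal about the large-scale trend. The usual framework for this question is the mixed increasing domain design of Lahiri (2003), in which the volume $A_n$ of the sampling region and the sampling intensity $n/A_n$ both diverge.

Existing theory for this design points to the volume as the relevant sample size. Weighted sums and regression M-estimators converge at rate $A_n^{-1/2}$ (Lahiri, 2003; Lahiri and Zhu, 2006), and local polynomial estimators behave similarly (Kurisu and Matsuda, 2022). For a trend of smoothness $r$, Kurisu and Matsuda (2024) show that spline and wavelet ridge estimators have $L^2$ rate $A_n^{-r/(2r+d)}$ and uniform rate $(\log n/A_n)^{r/(2r+d)}$. Their main examples are Lévy-driven moving average (MA) fields, including the continuous autoregressive moving average (CARMA) fields of Brockwell and Matsuda (2017). When $A_n\asymp n$, their rates match the lower bounds of Stone (1982). When $A_n\ll n$, a gap remains between the two.

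Our aim is to close this gap. It turns out that in general neither bound is sharp, and that the answer is not determined by the covariance function.

The closest earlier results concern parametric models in one dimension without measurement error. Masuda (2010) shows that the drift of a pure-jump Ornstein–Uhlenbeck process can be estimated faster than the square root of the time horizon. Related results are in Aït-Sahalia and Jacod (2008), Clément and Gloter (2015), Ivanenko et al. (2015), and Kulyk and Masuda (2026). The insight that pure-jump noise can be less harmful than Gaussian noise belongs to this literature. Its methods rely on nearly direct access to the increments of the driving process, which noisy scattered observations of a random field do not provide. In spatial statistics, Bevilacqua and Araya (2026) give a Lévy-driven process on the line for which nonlinear prediction has a better rate than kriging. We know of no earlier minimax result for the trend of a Lévy-driven field under mixed increasing domain sampling.

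The paper makes three contributions.

First, we identify the effective sample size $N_n$ and prove the corresponding lower bounds. Up to the cap $N_n\le n$, it equals the volume divided by the variance of that part of the driving noise which the data cannot resolve. The bounds hold for each individual noise, even when its law is known. The proof hides a perturbation of the trend in the sizes of the jumps, by a random multiscale quadrature rule supported on their locations. The rule uses the norming-set argument of Jetter et al. (1999) and is related to the scattered approximation schemes of DeVore and Ron (2010).

Second, we construct an estimator that attains these bounds while adapting to the noise and to an infinite-dimensional class of kernels. It draws on pre-averaging (Jacod et al., 2009), deconvolved test functions (Donoho, 1995), and robust local summaries followed by smoothing (Averkamp and Houdré, 2005; Brown et al., 2008).

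Third, we evaluate $N_n$ for every kernel and Lévy measure in Proposition 3.1 of Kurisu and Matsuda (2024). In each of their non-Gaussian examples, linear estimators of a sufficiently smooth trend lose a power of $n$.

Section 2 contains the model and the main results, Section 3 the examples, and Section 4 concluding remarks. All proofs are in the Appendix.

### 1.1. Notation

We write $\|x\|$ for the Euclidean norm, $\|f\|_p$ for the $L^p$ norm, $\|\mu\|$ for the total variation of a signed measure, and $|Q|$ for Lebesgue measure. The Fourier transform is $\mathcal Ff(\omega)=\int e^{-\mathrm i\omega'x}f(x)dx$.

Fix $r>0$ and $K\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(d,r,K)$, and $n$ exceeds such a constant. We write $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity. A quantity is *negligible* if it is $O(n^{-a})$ for every $a>0$. Put $\varrho=\lceil\max\{r,K\}\rceil$, and let $\mathcal P$ be the space of polynomials of degree at most $\varrho$ in each variable.

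## 2. Minimax trend estimation

We describe the setting in Sections 2.1–2.3 and define the effective sample size in Section 2.4. Lower bounds, upper bounds and their combination follow in Sections 2.5–2.7.

### 2.1. Spatial trend regression model

Let $R_0=[-1/2,1/2]^d$, $R_n=\lambda_nR_0$, $A_n=\lambda_n^d$ and $\rho_n=n/A_n$. We observe sites $S_i\in R_n$ and responses
$$Y_i=m_0(S_i/\lambda_n)+e(S_i)+\sigma_\varepsilon(S_i/\lambda_n)\varepsilon_i,\qquad i=1,\dots,n.\tag{2.1}$$
The trend $m_0$ lies in the Hölder ball $\Lambda^r$. That is, its derivatives of order less than $r$ are bounded by $K$, and those of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $K$.

This is the model of Kurisu and Matsuda (2024) on a cube, with the factor $\eta$ multiplying $e$ taken to be constant. A known, positive, $r$-smooth factor can be removed by division.

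### 2.2. Sampling design

**Assumption 2.1.**

(i) $n^{1/K}\le A_n\le n^{1-1/K}$.

(ii) The $S_i$ are i.i.d. with density $A_n^{-1}g(\cdot/\lambda_n)$, where $K^{-1}\le g\le K$ on $R_0$.

(iii) The $\varepsilon_i$ are i.i.d. and symmetric with variance one, and $K^{-1}\le\sigma_\varepsilon\le K$.

(iv) The sites, the field $e$ and the $\varepsilon_i$ are independent.

No continuity of $g$ or $\sigma_\varepsilon$ is required.

### 2.3. Dependence structure

Let $e(x)=\int\theta(x-v)L(dv)$, where $L$ is an independently scattered random measure with
$$\mathrm E[e^{\mathrm itL(Q)}]=\exp\Big(-|Q|\Big\{\frac{\sigma_0t^2}2+\int(1-\cos tx)\,\nu(dx)\Big\}\Big).$$
Let $\Theta$ be the class of real $\theta\in L^1\cap L^2$ for which $\mathcal F\theta$ extends holomorphically to
$$\mathcal U=\{\omega+\mathrm i\xi:\|\xi\|<(1+\|\omega\|)/K\}$$
and satisfies, for some $\alpha\in[d/2+1/K,K]$,
$$K^{-1}\le(1+\|\omega\|)^{\alpha}|\mathcal F\theta(\omega+\mathrm i\xi)|\le K\quad\text{on }\mathcal U.\tag{2.2}$$
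We call $\alpha$ the *order* of $\theta$.

**Assumption 2.2.** The kernel $\theta$ belongs to $\Theta$. The Lévy measure $\nu$ is symmetric, and $\sigma_0+\int x^2\nu(dx)=1$.

Given finite variance, the last condition is only a normalization. The lower bounds use one further assumption.

**Assumption 2.3.** The $\varepsilon_i$ are normal, and $\nu$ has a density, possibly zero, that is nonincreasing on $(0,\infty)$.

### 2.4. Effective sample size

For $u>0$, define
$$V(u)=\sigma_0+\int\min\{x^2,u^2\}\,\nu(dx),\qquad T(u)=V(u)/u^2.$$
The function $T$, which appears in Pruitt (1981), is positive, continuous and nonincreasing. Since $2\alpha>d$, the function $u^2T(u)^{1-2\alpha/d}$ increases strictly from $0$ to $\infty$. Hence there is a unique $u_n$ with
$$\rho_nV(u_n)=T(u_n)^{2\alpha/d}.\tag{2.3}$$
With $h_n=T(u_n)^{-1/d}$, we define the *effective sample size*
$$N_n=\min\Big\{n,\frac{A_n}{V(u_n)}\Big\}=n\min\{1,h_n\}^{2\alpha}.\tag{2.4}$$
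Since $V\le1$, we have $A_n\le N_n\le n$.

To interpret (2.3), consider a cube of side $h$. Deconvolution recovers the mass of $L$ in the cube with an error of order $u=\rho_n^{-1/2}h^{d/2-\alpha}$. The mass itself is typically of order $u$ when $h^dT(u)=1$. The pair $(u_n,h_n)$ solves both equations, so $u_n$ is the size of the smallest jump that can be resolved.

For $p\in\{2,\infty\}$, put
$$\mathfrak r_{n,p}=(\chi_p/N_n)^{r/(2r+d)},\qquad\chi_2=1,\quad\chi_\infty=\log n.$$

### 2.5. Lower bounds

Define the minimax risk on $R_0$ by
$$\mathcal R_{n,p}=\inf_{\tilde m}\sup_{m_0\in\Lambda^r}\big(\mathrm E\|\tilde m-m_0\|_p^2\big)^{1/2}.$$
The estimator $\tilde m$ may be randomized and may depend on $\theta,\sigma_0,\nu,g$ and $\sigma_\varepsilon$.

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold.*

*(i) If $\mathfrak r_{n,p}\ge(\log n)^{2r}A_n^{-r/d}$, then $\mathcal R_{n,p}\ge c\,\mathfrak r_{n,p}$.*

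*(ii) For fixed $\theta$ and $L$, $\liminf_{n\to\infty}A_n^{r/d}\mathcal R_{n,\infty}>0$.*

Part (ii) reflects the influence of the noise just outside $R_n$, which no sampling intensity can remove.

Call an estimator *linear* if it has the form $\sum_iw_i(z)Y_i$, with weights that may depend on the sites. For fixed tuning parameters, this includes series ridge, local polynomial and generalized least squares estimators.

**Corollary 2.1.** *Under Assumptions 2.1 and 2.2, every linear estimator satisfies*
$$\sup_{m_0\in\Lambda^r}\mathrm E\|\tilde m-m_0\|_2^2\ge cA_n^{-2r/(2r+d)}.$$

### 2.6. Uniform and $L^2$ convergence rates

For $s>0$, let $\mathrm{loc}_s(z_1,\dots,z_k)$ be the root $t$ of $\sum_i\arctan((z_i-t)/s)=0$. This map is odd, translation equivariant and increasing in each argument. It is therefore $1$-Lipschitz for the maximum norm. Our estimator has three stages.

**Stage 1: an undersmoothed series fit.** Choose $\ell$ and $\delta$ with
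$$\ell\in[\log^2n,\,2\log^2n),\qquad\rho_n\delta^d\in[\log^2n,\,2^d\log^2n),$$
such that $\lambda_n/((\varrho+1)\ell)$ and $\ell/\delta$ are powers of two. Partition $R_n$ into *blocks* of side $\ell$, and the blocks into *cells* of side $\delta$. For a block $B$, let $x_B$ be its center and $B^\circ$ the concentric cube of side $\ell/2$.

Add an independent $N(0,1/n)$ variable to each $Y_i$; this serves only to justify a coupling in the proof. In each cell, fit a polynomial in $\mathcal P$ by least squares. Write $\Pi Y(y)=\sum_i\pi_i(y)Y_i$ for the fitted function.

**Stage 2: robust block estimates.** Let $\Theta_n\subset\Theta$ be the finite net of Lemma C.3. A *candidate* is a triple $\mathfrak c=(\tilde\theta,h,s)$, where $\tilde\theta\in\Theta_n$, and $h\in[\delta,1]$ and $s\in[n^{-1},n]$ are integer powers of two. Let $\tilde\alpha$ be the order of $\tilde\theta$.

Fix a smooth probability density $\psi$ supported in $(0,1)^d$, and put $\psi_h=h^{-d}\psi(\cdot/h)$. Define $F$ by $\mathcal FF(\omega)=\mathcal F\psi(h\omega)/\mathcal F\tilde\theta(-\omega)$, so that
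$$\int F(y)\tilde\theta(y-v)dy=\psi_h(v).\tag{2.5}$$
Let $\ell'=\lfloor\ell/(8(\varrho+1))\rfloor$ and $\mathcal X=h\mathbb Z^d\cap[0,\ell')^d$. For $x\in\mathcal X$, put
$$G_x=\sum_{k\in\{0,\dots,\varrho\}^d}a_{x,k}F(\cdot-x-\ell'k),$$
where the weights are determined by $\int G_xq=q(0)$ for all $q\in\mathcal P$. Define
$$Z_{B,x}(Y)=\int_{B^\circ}G_x(y-x_B)\,\Pi Y(y)\,dy,\qquad\hat m_B^{\mathfrak c}=\mathrm{loc}_s\big(Z_{B,x}(Y):x\in\mathcal X\big).$$
Each candidate is assigned the bias bound $\mathfrak b(\mathfrak c)=\ell^{r+1}\lambda_n^{-r}h^{-(\tilde\alpha-r)_+}$.

**Stage 3: selection and final fit.** A *level* is an integer $j$ with $2^j\ge\log^7n$ and $b_j:=(\varrho+1)2^j\ell\le\lambda_n$. Put
$$n_j=2^{jd},\qquad w_j=(b_j/\lambda_n)^r,\qquad t_j=w_j\sqrt{n_j/\chi_p}.$$
Partition $R_n$ into *windows* of side $b_j$. Divide the blocks of each window into $n_j$ *groups*, according to their lattice index modulo $2^j$. The centers of the blocks in a group $\Gamma$ form a tensor grid of $(\varrho+1)^d$ points.

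Interpolate the values $\hat m_B^{\mathfrak c}$ on this grid by an element of $\mathcal P$. Let $W^{\mathfrak c}_{\Gamma,k}$ be its monomial coefficients after the window is rescaled to $R_0$. Label each group as a *tuning* or an *estimation* group by an independent fair coin.

A candidate is *accepted* at level $j$ if both of the following hold:

- $\mathfrak b(\mathfrak c)\le w_j$.
- For every window and every $k$, some interval of length $t_j$ contains $W^{\mathfrak c}_{\Gamma,k}$ for at least $2n_j/5$ tuning groups.

Take the smallest level $j$ with an accepted candidate, and the first such candidate in a fixed ordering. On each window, use the polynomial with coefficients
$$\hat\mu_k=\mathrm{loc}_{t_j}\big(W^{\mathfrak c}_{\Gamma,k}:\Gamma\text{ is an estimation group}\big).$$
Rescaling $R_n$ to $R_0$ and truncating to $[-K,K]$ gives the estimator $\hat m$. Put $\hat w=w_j$. If no candidate is accepted or some step is undefined, put $\hat m=0$ and $\hat w=1$.

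The construction uses only the data, $\lambda_n$, $p$ and $(d,r,K)$. Define
$$\Delta_n=(\log n)^{9r+2}A_n^{-r/d}(n/N_n)^{(1-r/\alpha)_+/2}.$$

**Theorem 2.2.** *Suppose that Assumptions 2.1 and 2.2 hold. Then, for $p\in\{2,\infty\}$,*
$$\sup_{m_0\in\Lambda^r}\big(\mathrm E\|\hat m-m_0\|_p^2\big)^{1/2}\le C(\mathfrak r_{n,p}+\Delta_n).$$
*For $p=\infty$, there are constants $C_1,C_2$ depending only on $(d,r,K)$ such that*
$$\inf_{m_0\in\Lambda^r}\mathrm P\big(\|\hat m-m_0\|_\infty\le C_1\hat w\le C_2(\mathfrak r_{n,\infty}+\Delta_n)\big)\ge1-C/n.$$

Thus $\hat m\pm C_1\hat w$ are simultaneous confidence surfaces whose width adapts to the unknown dependence. The theorem needs only second moments and no mixing condition.

### 2.7. Optimal rates

Combining the two theorems gives the main result.

**Corollary 2.2.** *Suppose that Assumptions 2.1–2.3 hold.*

*(i) If $\Delta_n\le N_n^{-r/(2r+d)}$, then*
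$$\mathcal R_{n,2}\asymp N_n^{-\frac r{2r+d}},\qquad\mathcal R_{n,\infty}\asymp\Big(\frac{\log n}{N_n}\Big)^{\frac r{2r+d}},$$
*and $\hat m$ attains these rates.*

*(ii) If $r\ge\alpha$ and $\theta$ and $L$ are fixed, then, with no further condition, $\mathcal R_{n,\infty}$ equals $\mathfrak r_{n,\infty}+A_n^{-r/d}$ up to a power of $\log n$.*

For $r\ge\alpha$, the condition in (i) is $N_n\le A_n^{1+2r/d}$ up to logarithms. It says that the optimal smoothing window is wider than the correlation length, and (ii) shows that it cannot be dropped for the uniform rate. For every $r>0$, the condition holds when $A_n\asymp n^a$ with $a$ close enough to one.

## 3. Examples

We now check the assumptions and compute $N_n$ for standard fields. In this section $\theta$ and $L$ are fixed, and constants may depend on them.

### 3.1. Matérn and CARMA random fields

A Matérn kernel (cf. Bolin, 2014) has $\mathcal F\theta(\omega)$ proportional to $(1+\omega'H\omega)^{-\alpha/2}$, with $H$ positive definite and $\alpha>d/2$. The kernel $r_0e^{-r_1\|x\|}$ of Kurisu and Matsuda (2024) is the isotropic case with $\alpha=d+1$.

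An isotropic CARMA$(p_0,q_0)$ kernel is $\theta(x)=\sum_{i=1}^{p_0}c_ie^{z_i\|x\|}$. Here the $z_i<0$ are distinct, $c_i=b(z_i)/a'(z_i)$, $a(z)=\prod_i(z^2-z_i^2)$, and $b$ is a real monic even polynomial of degree $2q_0<2p_0$.

**Proposition 3.1.** *For $K$ large enough, a Matérn kernel belongs to $\Theta$ with order $\alpha$. So does an isotropic CARMA$(p_0,q_0)$ kernel with positive spectral density, with order $\alpha=d-1+2(p_0-q_0)$. Under Assumptions 2.1 and 2.2, the following hold.*

*(a) If $\sigma_0>0$, then $N_n\asymp A_n$. If $\sigma_0=0$, then $N_n/A_n\to\infty$.*

*(b) If $\sigma_0=0$ and $\nu$ has a density comparable to $|x|^{-1-\beta}$ near zero, then*
$$N_n\asymp\begin{cases}A_n^{1-\gamma}n^\gamma,\quad\gamma=\dfrac{d(2-\beta)}{d(2-\beta)+2\alpha\beta},&0<\beta<2,\\[2mm] n(\log n)^{-2\alpha/d},&\beta=0,\\ n,&\beta<0.\end{cases}$$

The Lévy densities in Proposition 3.1 of Kurisu and Matsuda (2024) are symmetric, nonincreasing on $(0,\infty)$, and of the form (b) with $\beta\in[-1,2)$. Our results therefore cover all of them. More generally, for $r\ge\alpha$, part (a) shows that linear estimators are suboptimal in rate whenever the noise has no Gaussian component.

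For illustration, let $d=2$, $\theta(x)=e^{-\|x\|}$, $r=2$ and $A_n=n^{1/2}$. The following four fields have the same covariance function, and Corollary 2.2(i) applies to each.

| Driving noise | Order of $N_n$ | Minimax $L^2$ rate |
|---|---|---|
| Gaussian | $n^{1/2}$ | $n^{-1/6}$ |
| Symmetric normal inverse Gaussian | $n^{5/8}$ | $n^{-5/24}$ |
| Symmetric variance gamma | $n/\log^3n$ | $n^{-1/3}\log n$ |
| Compound Poisson with centered normal jumps | $n$ | $n^{-1/3}$ |

In all four cases, no linear estimator improves on $n^{-1/6}$.

## 4. Conclusion

Under mixed increasing domain sampling, the information about a spatial trend is governed by the small jumps of the driving noise and the order of the kernel, through (2.3) and (2.4). The resulting rates can be attained without knowing either. The volume is the effective sample size for linear methods and for noise with a Gaussian component.

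Some questions remain open. When the condition of Corollary 2.2(i) fails, we have not determined the $L^2$ rate, nor the uniform rate for $r<\alpha$. The upper bound uses the symmetry of the errors and does not cover an unknown nonconstant factor $\eta$. Finally, the estimator searches over quasi-polynomially many candidates, so a practical version would need further work.

## Appendix A. Proofs for Section 2

We drop the subscript from $\lambda_n$ and $\rho_n$, and write $m=m_0(\cdot/\lambda)$. Put $\bar h=\min\{1,h_n\}$. By (2.4),
$$\tau:=A_n/N_n=\rho^{-1}\bar h^{-2\alpha}\le1.\tag{A.1}$$

### A.1. Proof of Theorem 2.1

Step 1 describes perturbations of $L$ that are hard to detect. Steps 2–4 use them to prove (i), and Step 5 proves (ii).

**(Step 1)** Let $(v_l,X_l)$ be the points of a Poisson process with intensity $dv\,\nu(dx)/2$. Let $W_l$ be i.i.d. with density $f_W(w)=4\sin^2(2\pi w)$ on $[1/2,1]$. By monotonicity, the Lévy density of the jumps $X_lW_l$ satisfies
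$$\frac12\int\nu(x/w)w^{-1}f_W(w)dw\le\nu(x).$$
We may therefore write $L=L_0+\sum_lX_lW_l\delta_{v_l}+L_1$ with independent terms. Here $L_0$ is Gaussian white noise of intensity $\sigma_0$, and $L_1$ is a symmetric Lévy noise. Let $\mathcal G$ be generated by the sites, the points $(v_l,X_l)$ and $L_1$.

For $u>0$, define the $\mathcal G$-measurable random measure
$$M(dv)=\sigma_0dv+\sum_l\min\{X_l^2,u^2\}\delta_{v_l}(dv).$$
Since $1-e^{-y}\ge0.6y$ on $[0,1]$, the Laplace functional of the Poisson process gives $\mathrm E[e^{-M(Q)/u^2}]\le e^{-0.3|Q|T(u)}$. By Markov's inequality,
$$\mathrm P\big(M(Q)\le|Q|V(u)/10\big)\le e^{-|Q|T(u)/5}.\tag{A.2}$$

Let $a$ be a bounded, compactly supported, $\mathcal G$-measurable function. Add $\sigma_0a(v)dv$ to $L_0$, and add $t_l=a(v_l)\min\{X_l^2,u^2\}/X_l$ to each $W_l$. This *$a$-shift* turns $L$ into $L+aM$. Note that
$$t_l^2\le a(v_l)^2\min\{X_l^2,u^2\}\le u^2\|a\|_\infty^2.$$

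The function $\sqrt{f_W}$ is Lipschitz with compact support. Hence the Hellinger affinity between $f_W$ and its translate by $t$ is at least $1-Ct^2$. The affinity for the shift of $L_0$ is $\exp(-\sigma_0\int a^2/8)$. Affinities multiply over independent coordinates. So, if $u\|a\|_\infty\le c$, the conditional laws of $(L_0,(W_l))$ before and after the shift have affinity at least
$$\exp\Big(-C\int a^2dM\Big).\tag{A.3}$$

**(Step 2)** Write $\chi=\chi_p$ and $b=\lambda/\lfloor(N_n/\chi)^{1/(2r+d)}\rfloor$. Then $(b/\lambda)^r\asymp\mathfrak r_{n,p}$, and the condition in (i) gives $b\ge\log^2n$. Partition $R_n$ into $J\ge n^c$ cubes $Q_k$ of side $b$ with centers $x_k$.

Fix a smooth $f$ supported in $[-1/16,1/16]^d$ with $f(0)=1$. For a small constant $\kappa>0$, put
$$f_k=\mathfrak a\,f((\cdot-x_k)/b),\qquad\mathfrak a=\kappa(b/\lambda)^r.$$
For every $\vartheta\in\{0,1\}^J$, the trend $m=\sum_k\vartheta_kf_k$ corresponds to an element of $\Lambda^r$. Moreover,
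$$\mathfrak a^2b^d/\tau\le C\kappa^2\chi.\tag{A.4}$$

Take $u=u_n$ in the definition of $M$. We claim that, on an event $\mathcal A\in\mathcal G$ of probability $1-o(1)$, there are decompositions
$$f_k=\theta*(a_kM)+\varsigma_k$$
with the following properties. The function $a_k$ is supported in $Q_k$, and $u\|a_k\|_\infty=o(1)$ uniformly in $k$. The function $\varsigma_k$ is negligible outside $Q_k$. Finally,
$$\mathrm E[H_k1_{\mathcal A}]\le C\kappa^2\chi,\qquad H_k:=\int a_k^2dM+\sum_i\varsigma_k(S_i)^2.\tag{A.5}$$

If $h_n>1$, then $\tau=1/\rho$, and the choice $a_k=0$ works by (A.4).

**(Step 3)** We prove the claim when $h:=h_n\le1$. In this case
$$\tau=V(u)=\rho^{-1}h^{-2\alpha}=u^2h^{-d}.$$

Define $\varphi_k$ by $\mathcal F\varphi_k=\mathcal Ff_k/\mathcal F\theta$, so that $f_k=\theta*\varphi_k$. Fourier inversion and $b\ge1$ give $\|\varphi_k\|_\infty\le C\mathfrak a$. Let $Q_k'$ be the cube concentric with $Q_k$ whose side is $2^{j_0}h\in(b/4,b/2]$, with $j_0$ an integer. By Lemma C.1, the $L^1$ norm of $\varphi_k$ outside $Q'_k$ is negligible.

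Choose a constant $k_0$ with the following property. When a cube $Q$ is split into $k_0^d$ congruent subcubes $Q''$, every $q\in\mathcal P$ oscillates by at most $\frac12\sup_Q|q|$ on each of them. Call $Q$ *good* if $M(Q'')\ge\tau|Q''|/10$ for all these subcubes. For a good cube,
$$\sup_Q|q|\le2\max_{Q''}\Big|\frac1{M(Q'')}\int_{Q''}q\,dM\Big|,\qquad q\in\mathcal P.$$

Let $\mu$ be a signed measure on a good cube $Q$. By the Hahn–Banach theorem, the functional $q\mapsto\int q\,d\mu$ is a linear combination of these averages, with coefficients of $\ell^1$ norm at most $2\|\mu\|$. For measurability, take the admissible coefficient vector of least Euclidean norm. We obtain a function $a_{Q,\mu}$ on $Q$ such that $\mu-a_{Q,\mu}M$ annihilates $\mathcal P$ and
$$\int|a_{Q,\mu}|dM\le2\|\mu\|,\qquad\|a_{Q,\mu}\|_\infty\le\frac{C\|\mu\|}{\tau|Q|}.\tag{A.6}$$

By (A.2), a cube of side $2^jh$ fails to be good with probability at most $C\exp(-c2^{jd})$. Let $\mathcal A$ be the event that all $Q'_k$ are good. Since $2^{j_0}\ge\log^2n/4$, we have $\mathrm P(\mathcal A)\to1$.

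For $0\le j\le j_0$, let $E_j$ be the set of $x\in Q'_k$ for which the smallest good dyadic subcube containing $x$, among those of side at least $h$, has side $2^jh$. On $\mathcal A$ these sets partition $Q'_k$. If $x\in E_j$ with $j\ge1$, the dyadic cube of side $2^{j-1}h$ containing $x$ is not good. Hence
$$\mathrm E|E_j|\le Cb^d\exp(-c2^{jd}).\tag{A.7}$$

For each dyadic cube $Q$ of side $2^jh$ meeting $E_j$, apply (A.6) with $\mu=\varphi_k1_{E_j\cap Q}\,dv$. Let $a^{(j)}$ be the sum of the resulting functions. Then
$$\|a^{(j)}\|_\infty\le C\mathfrak a/\tau,\qquad\int|a^{(j)}|dM\le C\mathfrak a|E_j|,\qquad\int(a^{(j)})^2dM\le C\mathfrak a^2|E_j|/\tau.$$
Lemma C.2 gives
$$\|\theta*(\varphi_k1_{E_j}-a^{(j)}M)\|_2^2\le C(2^jh)^{2\alpha-d}\sum_Q\mathfrak a^2|E_j\cap Q|^2\le C(2^jh)^{2\alpha}\mathfrak a^2|E_j|.$$

Put $a_k=\sum_ja^{(j)}$. Summing over $j$ by Minkowski's inequality and (A.7), we obtain
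$$\mathrm E\Big[1_{\mathcal A}\int a_k^2dM\Big]\le C\mathfrak a^2b^d/\tau,\qquad\mathrm E[1_{\mathcal A}\|\varsigma_k\|_2^2]\le Ch^{2\alpha}\mathfrak a^2b^d.$$
The sites are independent of $M$, so $\mathrm E[\sum_i\varsigma_k(S_i)^2\mid M]\le K\rho\|\varsigma_k\|_2^2$. Since $\rho h^{2\alpha}=1/\tau$, (A.5) follows from (A.4).

Next,
$$u^2\|a_k\|_\infty^2\le C(j_0+1)^2\mathfrak a^2h^d/\tau\le C(j_0+1)^22^{-j_0d}\log n=o(1).$$
Outside $Q_k$ we have $\varsigma_k=-\theta*(a_kM)$. This is negligible by Lemma C.1, because $a_kM$ is supported in $Q'_k$ and has total variation at most $Cb^d$. The claim is proved.

**(Step 4)** Give $\vartheta$ the uniform prior, condition on $\mathcal G$, and suppose that $\mathcal A$ holds. Consider an auxiliary experiment that reveals the following for each $k$:

- the part of $(L_0,(W_l))$ located in $Q_k$, after the $\vartheta_ka_k$-shift;
- the variables $\sigma_\varepsilon(S_i/\lambda)\varepsilon_i+\vartheta_k\varsigma_k(S_i)$ for $S_i\in Q_k$.

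It also reveals $(L_0,(W_l))$ outside $R_n$. From these data one can compute
$$Y_i-\sum_k\vartheta_k\varsigma_k(S_i)1\{S_i\notin Q_k\},\qquad i=1,\dots,n.$$
The subtracted terms are negligible and the $\varepsilon_i$ are normal. Hence this vector is within negligible total variation distance of $(Y_i)$. Estimators may be truncated to $[-K,K]$, so it suffices to prove the bound in the auxiliary experiment.

That experiment is a product of $J$ independent testing problems. By (A.3), the affinity in the $k$th problem is at least $e^{-CH_k}$. Le Cam's inequality $\int\min\{f,f'\}\ge\frac12(\int\sqrt{ff'})^2$ shows that its Bayes error $\beta_k$ is at least $\frac14e^{-CH_k}$.

By (A.5), with probability at least $1/2$, the event $\mathcal A$ holds and $J^{-1}\sum_kH_k\le C\kappa^2\chi$. Jensen's inequality then gives
$$\sum_k\beta_k\ge\tfrac14J\exp(-C\kappa^2\chi).$$

We finish as in Assouad's method (Tsybakov, 2009). Given an estimator, decode $\vartheta_k$ by choosing the closer of $0$ and $f_k$ in $L^p(Q_k)$. Each wrong coordinate forces an error of at least $\|f_k\|_p/2$ on $Q_k$.

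If $p=2$, the expected number of wrong coordinates is at least $cJ$. If $p=\infty$, the probability that all coordinates are right is at most $\prod_k(1-\beta_k)$. This tends to zero for small $\kappa$, because $J\ge n^c$. In both cases the squared risk on $R_0$ is at least $c\mathfrak a^2$, which proves (i).

**(Step 5)** In this step constants may depend on $\theta$ and $L$. Choose $y\ne0$ with $\theta(y)\neq0$. Let $y_n$ be the center of a face of $R_n$ such that $y_n-y\notin R_n$. Let $O$ be a ball of fixed small radius around $y_n-y$, at a fixed positive distance from $R_n$, on which $\theta(y_n-\cdot)$ has constant sign and modulus at least $c$.

Let $\mathbb W$ be an isonormal Gaussian process on the Sobolev space $H^d(O)$, independent of everything else. Use the prior
$$m(x)=\kappa\lambda^{-r}\,\mathbb W(\theta(x-\cdot)),\qquad x\in R_n.$$
By Lemma C.1, the variances of all derivatives of $x\mapsto\mathbb W(\theta(x-\cdot))$ decay exponentially away from $O$. Apply Sobolev embedding on cubes of side between $1$ and $2$ tiling $R_n$, and sum over the cubes. This bounds the expected $C^{\varrho+1}(R_n)$ norm of that process by $C$. Hence $\mathrm P(m_0\notin\Lambda^r)\le C\kappa$.

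Define $M$ with $u=1$. By (A.2), the event $\{M(O)\ge c\}$ has probability at least some $c_0>0$. On this event put $a=1_O/M(O)$, so that $\mu=aM$ is a probability measure.

Add the functional $f\mapsto\kappa\int f\,d\mu$ to $\mathbb W$, and apply the $(-\kappa^2\lambda^{-r}a)$-shift to $L$. The trend increases by $\kappa^2\lambda^{-r}\theta*\mu$ and the field decreases by the same function. Thus the data are unchanged, while $m(y_n)$ moves by at least $c\kappa^2\lambda^{-r}$.

The added functional has norm at most $C\kappa$ on $H^d(O)$. By the Cameron–Martin formula and (A.3), the transformation changes the conditional law of $(\mathbb W,L_0,(W_l))$ given $\mathcal G$ by at most $C\kappa$ in total variation. Any estimator errs by at least $c\kappa^2\lambda^{-r}/2$ either at a sample point or at its image. So an error of this size occurs together with $m_0\in\Lambda^r$ with probability at least
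$$c_0(1-C\kappa)/2-C\kappa.$$
This is positive for small $\kappa$, which proves (ii). ∎

### A.2. Proof of Corollary 2.1

The mean squared $L^2$ error of a linear estimator depends on the errors only through their first two moments given the sites. We may therefore replace $L$ and the $\varepsilon_i$ by their Gaussian counterparts. Then $V\equiv1$ and $N_n=A_n$, and Theorem 2.1(i) applies. ∎

### A.3. Proof of Theorem 2.2

Steps 1 and 2 show that every candidate has independent symmetric errors, up to a known bias. Step 3 finds one accurate candidate. Steps 4 and 5 analyze the selection.

**(Step 1)** In each cell, consider the Gram matrix of the rescaled monomials, divided by $\rho\delta^d$. Its expectation has eigenvalues in $[c,C]$. Since $\rho\delta^d\ge\log^2n$, Bernstein's inequality and a union bound give the following outside an event of negligible probability. Each cell contains at most $C\rho\delta^d$ sites, $\Pi$ reproduces $\mathcal P$, and
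$$|\pi_i(y)|\le\frac C{\rho\delta^d}1\{y\text{ lies in the cell of }S_i\}.\tag{A.8}$$
We condition on such a design from now on.

Let $\varepsilon_i^*$ be the measurement error including the added normal variable. Put $e_B(y)=\int_B\theta(y-v)L(dv)$. By Lemma C.1, $\mathrm E(e(y)-e_B(y))^2\le Ce^{-c\ell}$ for $y\in B^\circ$.

Only sites in the cubes $B^\circ$ affect the block estimates. Replace $e(S_i)$ by $e_B(S_i)$ at these sites. Because of the added normal variables, this changes the law of these observations by at most $Cne^{-c\ell}$ in total variation, which is negligible. After the replacement, the noise vectors of different blocks are independent, and each is symmetric.

**(Step 2)** Fix a candidate and a block, and translate so that $x_B=0$. Lemma C.1 for $\|y\|\ge2\sqrt d\,h$, and Fourier inversion for smaller $y$, give
$$|F(y)|\le C(h+\|y\|)^{-d-\tilde\alpha}e^{-c\|y\|}.\tag{A.9}$$
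The moments of $F$ are multiples of the derivatives of $\mathcal FF$ at zero. Thus each moment is bounded uniformly over candidates, and $|\int F|\ge1/K$.

It follows that $q\mapsto\int F(y)q(\cdot+y)dy$ is invertible on $\mathcal P$, and that its inverse is a differential operator with bounded constant coefficients. Combining this inverse with Lagrange interpolation on the nodes $x+\ell'k$ shows that the weights $a_{x,k}$ exist, are unique, and are bounded by $C$.

As $x$ and $k$ vary, the nodes are distinct points of $h\mathbb Z^d\cap[0,\ell/8)^d$. Hence (A.9) gives
$$\|G_x\|_1\le Ch^{-\tilde\alpha},\qquad\|G_x\|_2^2\le Ch^{-d-2\tilde\alpha},\qquad\sup_y\sum_{x\in\mathcal X}|G_x(y)|\le Ch^{-d-\tilde\alpha}.\tag{A.10}$$

We now bound $Z_{B,x}(m)-m(0)$. By (A.8), $|\Pi m-m|\le C(\delta/\lambda)^r$. Since $\delta\le h$, replacing $\Pi m$ by $m$ costs at most $C\lambda^{-r}h^{r-\tilde\alpha}$.

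Let $q_0$ and $q_k$ be the Taylor polynomials of $m$ of degree $\lceil r\rceil-1$ at the origin and at the node $x+\ell'k$, respectively. In the $k$th term of $G_x$, write
$$m=q_0+(q_k-q_0)+(m-q_k).$$
For the polynomial terms, extending the integral from $B^\circ$ to $\mathbb R^d$ has negligible cost. The three terms then contribute as follows.

- The terms $q_0$ contribute $m(0)$ in total.
- The derivatives of $q_k-q_0$ at the node are $O(\ell^r\lambda^{-r})$. Its contribution is of the same order, because the moments of $F$ are bounded.
- The term $m-q_k$ contributes at most $C\lambda^{-r}\int|F(y)|\|y\|^rdy\le C\lambda^{-r}h^{-(\tilde\alpha-r)_+}\log n$.

Therefore $|Z_{B,x}(m)-m(0)|\le C\mathfrak b(\mathfrak c)$. By the properties of $\mathrm{loc}_s$,
$$|\hat m_B^{\mathfrak c}-m(x_B)-U_B^{\mathfrak c}|\le C\mathfrak b(\mathfrak c),\qquad U_B^{\mathfrak c}:=\mathrm{loc}_s\big(Z_{B,x}(e_B+\varepsilon^*):x\in\mathcal X\big).\tag{A.11}$$
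For each candidate, the variables $U_B^{\mathfrak c}$ are independent and symmetric, whether or not $\tilde\theta$ is close to $\theta$.

**(Step 3)** Put $u=(\tau\bar h^d)^{1/2}$. We first note that
$$T(u)\le\bar h^{-d}.\tag{A.12}$$
If $h_n\le1$, then $u=u_n$ and equality holds. If $h_n>1$, then (2.3) gives $\rho u_n^2=T(u_n)^{2\alpha/d-1}<1$. In that case $u=\rho^{-1/2}>u_n$, so $T(u)<1$.

Assumption 2.1(i) and $\alpha\ge d/2+1/K$ imply $2\delta\le\rho^{-1/(2\alpha)}\le\bar h$. We may therefore choose a candidate $\mathfrak c^*$ whose kernel $\tilde\theta$ approximates $\theta$ as in Lemma C.3, with $h\in(\bar h/2,\bar h]$ and $s\asymp uh^{-d}$. For this candidate,
$$h^{\tilde\alpha}\asymp h^\alpha,\qquad s^2\asymp\tau h^{-d}\asymp\rho^{-1}h^{-d-2\alpha},\qquad\mathfrak b(\mathfrak c^*)\le C\Delta_n.\tag{A.13}$$
We show that, for a large constant $C_0$ and every block,
$$\mathrm P\big(|U_B^{\mathfrak c^*}|>C_0\sqrt{\tau/\ell^d}\big)\le\frac1{10(\varrho+1)^d}.\tag{A.14}$$

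*Decomposition.* Again take $x_B=0$. For $y\in B^\circ$, put
$$\mu_y=\sum_i\pi_i(y)\delta_{S_i}-\delta_y,\qquad D(y,v)=\int\theta(z-v)\mu_y(dz).$$
The measure $\mu_y$ is supported in one cell, annihilates $\mathcal P$, and has bounded total variation. Let $\Psi_x=\sum_ka_{x,k}\psi_h(\cdot-x-\ell'k)$. These functions have disjoint supports of volume $O(h^d)$, and $|\Psi_x|\le Cs/u$.

Define $\xi_x=\xi_{x,1}+\xi_{x,2}+\xi_{x,3}$, where
$$\xi_{x,1}=\int\Psi_xdL,\qquad\xi_{x,2}=\int_{B^\circ}G_x(y)\int D(y,v)L(dv)\,dy,\qquad\xi_{x,3}=\sum_i\varepsilon_i^*\int_{B^\circ}G_x\pi_i.$$
To pass from $Z_{B,x}(e_B+\varepsilon^*)$ to $\xi_x$, we replace $e_B$ by $e$, extend $\int_{B^\circ}G_xe$ to $\mathbb R^d$, and use (2.5) with $\theta$ in place of $\tilde\theta$. These changes have negligible second moments by Lemma C.1, (A.9) and Lemma C.3, respectively. The set $\mathcal X$ has polynomial size, so it suffices to study $\mathrm{loc}_s(\xi_x:x\in\mathcal X)$. Put
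$$\Phi(t)=\sum_{x\in\mathcal X}\arctan(\xi_x/s-t),\qquad 0\le t\le1.$$

*The mean of $\Phi$.* In a set $E$, the number of jumps of $L$ exceeding $u$ in modulus is Poisson with mean at most $|E|T(u)$. After removing those jumps, $\int_E\Psi_xdL$ has variance at most $Cs^2|E|T(u)$ and is independent of them. With (A.12), this gives
$$\mathrm P(|\xi_{x,1}|\le Cs)\ge c,\qquad\mathrm E\min\Big\{1,s^{-2}\Big(\int_E\Psi_xdL\Big)^2\Big\}\le C|E|h^{-d}.\tag{A.15}$$

Apply Lemma C.2 to the measures $\int_IG_x(y)\mu_y\,dy$, indexed by the cells $I\subset B^\circ$. This gives $\operatorname{Var}\xi_{x,2}\le C\delta^{2\alpha}\|G_x\|_2^2$. By (A.8), $\operatorname{Var}\xi_{x,3}\le C\rho^{-1}\|G_x\|_2^2$. Both are at most $Cs^2$, by (A.10), (A.13) and $\delta^{2\alpha}\le1/\rho$.

Consequently $\mathrm P(|\xi_x|\le Cs)\ge c$. By symmetry $\mathrm E\Phi(0)=0$, and differentiating in $t$ yields
$$\mathrm E\Phi(t)\le-ct(\ell/h)^d.\tag{A.16}$$

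*The variance of $\Phi$.* Extend the grid of cells to $\mathbb R^d$. Then $\Phi(t)$ is a bounded function of independent inputs, namely the $\varepsilon_i^*$ and the restrictions of $L$ to the cells. By the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), its variance is at most half the sum of the expected squared changes caused by resampling one input. There are three contributions.

Resampling $\varepsilon_i^*$ changes $\Phi(t)$ by at most $Cs^{-1}h^{-d-\alpha}\rho^{-1}$ in $L^2$, by (A.8) and (A.10). There are $O(\rho\ell^d)$ relevant sites. The total is at most
$$Cs^{-2}h^{-2d-2\alpha}\rho^{-1}\ell^d\le C(\ell/h)^d.$$

Resampling $L$ on a cell $I$ affects at most $2^d$ of the $\xi_{x,1}$, and none unless $I\subset B$. Since $\arctan$ is bounded and Lipschitz, (A.15) bounds the expected squared change by $C\delta^dh^{-d}$. The total over cells is again at most $C(\ell/h)^d$.

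The same resampling also affects the $\xi_{x,2}$. By Minkowski's inequality and (A.10), this changes $\Phi(t)$ by at most $Cs^{-1}h^{-d-\alpha}D_I$ in $L^2$, where
$$D_I=\int_{B^\circ}\|D(y,\cdot)\|_{L^2(I)}dy\le C\delta^{\alpha+d/2}\sum_{I'\subset B^\circ}\big(1+\operatorname{dist}(I,I')/\delta\big)^{-d-1}$$
by Lemma C.2. Young's inequality gives $\sum_ID_I^2\le C\delta^{2\alpha}\ell^d\le C\ell^d/\rho$. This contribution is therefore also at most $C(\ell/h)^d$.

Thus $\operatorname{Var}\Phi(t)\le C(\ell/h)^d$. If $\mathrm{loc}_s(\xi_x:x\in\mathcal X)>ts$, then $\Phi(t)>0$. Chebyshev's inequality, (A.16) and symmetry give
$$\mathrm P\big(|\mathrm{loc}_s(\xi_x:x\in\mathcal X)|>ts\big)\le Ct^{-2}(h/\ell)^d.$$
Taking $t$ to be a large multiple of $(h/\ell)^{d/2}$ proves (A.14).

**(Step 4)** Fix a level $j$ and a window. Let $\mu_k$ be the rescaled coefficients of the Taylor polynomial of $m$ at the center of the window. This polynomial is within $Cw_j$ of $m$ on the window. The interpolation weights in Stage 3 are bounded. Hence, if $\mathfrak b(\mathfrak c)\le w_j$, (A.11) gives
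$$|W^{\mathfrak c}_{\Gamma,k}-\mu_k-U^{\mathfrak c}_{\Gamma,k}|\le Cw_j,\tag{A.17}$$
where $U^{\mathfrak c}_{\Gamma,k}$ is a linear combination of the $U_B^{\mathfrak c}$, $B\in\Gamma$, with bounded weights.

Let $w_*=C_*(\mathfrak r_{n,p}+\Delta_n)$ with $C_*$ large. We show that $\hat w\le w_*$ outside an event of negligible probability. This is trivial if $w_*\ge1$. Otherwise there is a level with $2^{-r}w_*\le w_j\le w_*$, because the smallest level has $b_j\le C\log^9n$ and the largest has $w_j=1$.

At that level $\mathfrak b(\mathfrak c^*)\le w_j$ and $w_j=o(t_j)$. Moreover,
$$t_j^2\ge\frac{c\,w_j^{2+d/r}A_n}{\chi_p\ell^d}\ge c\,C_*^{2+d/r}\frac\tau{\ell^d}.$$
By (A.14), with probability at least $0.45$ a given group is a tuning group and has $|U_B^{\mathfrak c^*}|\le C_0\sqrt{\tau/\ell^d}$ in all its blocks. These events are independent across groups. For such a group, (A.17) gives $|W^{\mathfrak c^*}_{\Gamma,k}-\mu_k|\le t_j/2$ for all $k$.

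By Hoeffding's inequality, every window has at least $2n_j/5$ such groups, except with probability at most $ne^{-cn_j}$. Then $\mathfrak c^*$ is accepted at level $j$, so $\hat w\le w_*$.

**(Step 5)** It remains to show that acceptance implies accuracy. First condition on the observations. For a given level, candidate, window and index $k$, there are at most $n_j^2$ nonempty sets of the form $\{\Gamma:W^{\mathfrak c}_{\Gamma,k}\in H\}$ with $H$ an interval. In each such set, the numbers of tuning and estimation groups differ by at most $n_j/20$, except with probability $2e^{-cn_j}$.

The logarithm of the total number of these sets is $O((\log n)^{2d+4})$ by Lemma C.3, whereas $n_j\ge(\log n)^{7d}$. So, outside an event of negligible probability, all of them are balanced in this way. An interval witnessing acceptance then contains at least $0.35n_j$ estimation groups, out of a total of at most $0.525n_j$.

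Let $\hat{\mathfrak c}_j$ be the first accepted candidate at level $j$, if there is one, and define $\hat\mu_k$ from it. At least two thirds of the values defining $\hat\mu_k$ lie in one interval of length $t_j$. The estimating equation forces $\hat\mu_k$ to lie within distance $t_j$ of this interval. Therefore
$$\Upsilon(y)=\frac1{n_j}\sum_{\Gamma\text{ estimation}}\arctan\Big(\frac{W^{\hat{\mathfrak c}_j}_{\Gamma,k}-y}{t_j}\Big)$$
has derivative at most $-c/t_j$ on $[\hat\mu_k-t_j,\hat\mu_k+t_j]$. The function $\Upsilon$ is decreasing and vanishes at $\hat\mu_k$. Together with (A.17), this gives
$$c\min\Big\{1,\frac{|\hat\mu_k-\mu_k|}{t_j}\Big\}\le|\Upsilon(\mu_k)|\le\frac{|\Xi|}{\sqrt{n_j}}+\frac{Cw_j}{t_j},\tag{A.18}$$
where
$$\Xi=\frac1{\sqrt{n_j}}\sum_{\Gamma\text{ estimation}}\arctan\big(U^{\hat{\mathfrak c}_j}_{\Gamma,k}/t_j\big).$$
Put $\Xi=0$ if nothing is accepted at level $j$.

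Now condition instead on the coins and on the observations in the tuning groups of level $j$. This fixes $\hat{\mathfrak c}_j$, and the summands of $\Xi$ are independent, bounded and symmetric. Hence $\mathrm E\Xi^2\le C$ and $\mathrm P(|\Xi|>z)\le2e^{-cz^2}$.

With probability at least $1-1/n$, we therefore have $|\Xi|\le C\sqrt{\log n}$ for all levels, windows and indices. The right side of (A.18) is then $o(1)$, so
$$|\hat\mu_k-\mu_k|\le Cw_j\big(1+|\Xi|/\sqrt{\chi_p}\big).\tag{A.19}$$

Let $\mathcal E$ be the intersection of the favorable events above, so that $\mathrm P(\mathcal E^c)\le C/n$. For $p=\infty$, (A.19) and Step 4 give $\|\hat m-m_0\|_\infty\le C_1\hat w\le C_1w_*$ on $\mathcal E$.

For $p=2$, let $\bar\Xi_j^2$ be the average of $\Xi^2$ over windows and indices at level $j$. Since the $w_j$ form a geometric sequence,
$$\mathrm E[\|\hat m-m_0\|_2^21_{\mathcal E}]\le Cw_*^2+C\sum_{j:w_j\le w_*}w_j^2\,\mathrm E\bar\Xi_j^2\le Cw_*^2.$$
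On $\mathcal E^c$ the error is at most $2K$, and $1/n\le\mathfrak r_{n,p}^2$. This proves both risk bounds. ∎

### A.4. Proof of Corollary 2.2

The condition in (i) implies the condition of Theorem 2.1(i) for both values of $p$, so (i) follows from Theorems 2.1 and 2.2.

For (ii), note that $\Delta_n=(\log n)^{9r+2}A_n^{-r/d}$ when $r\ge\alpha$, which gives the upper bound. For the lower bound, use Theorem 2.1(i) when $\mathfrak r_{n,\infty}\ge(\log n)^{2r}A_n^{-r/d}$, and Theorem 2.1(ii) otherwise. ∎

## Appendix B. Proof for Section 3

### B.1. Proof of Proposition 3.1

For $z=\omega+\mathrm i\xi\in\mathcal U$ and $K$ large, both the real part and the modulus of $1+z'Hz$ are comparable to $(1+\|\omega\|)^2$. This proves (2.2) for Matérn kernels.

For a CARMA kernel, $\mathcal F\theta(z)$ is a nonzero multiple of $\sum_ic_iz_i(z_i^2+z'z)^{-(d+1)/2}$. For large scalar $t$, partial fractions give
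$$\frac{b(t)}{a(t)}=\sum_i\frac{2c_iz_i}{t^2-z_i^2}=2\sum_{k\ge0}t^{-2k-2}\sum_ic_iz_i^{2k+1}.$$
So the first nonzero sum $\sum_ic_iz_i^{2k+1}$ has $k=p_0-q_0-1$. Expanding $\mathcal F\theta$ in powers of $(z'z)^{-1}$ gives (2.2) at high frequencies with $\alpha=d+1+2k$. On a bounded set of frequencies, the absence of real zeros gives (2.2) after enlarging $K$.

Since $\rho_n\to\infty$, (2.3) implies $u_n\to0$. Thus $V(u_n)\to\sigma_0$, which proves (a).

For (b), suppose first that $0<\beta<2$. Then $T(u)\asymp u^{-\beta}$ near zero, and (2.3) becomes $u_n^{2-\beta+2\alpha\beta/d}\asymp\rho_n^{-1}$. Hence $V(u_n)\asymp\rho_n^{-\gamma}$. If $\beta=0$, then $T(u_n)\asymp\log(1/u_n)\asymp\log n$. If $\beta<0$, then $T$ is bounded. In each case the result follows from (2.4). ∎

## Appendix C. Auxiliary lemmas

**Lemma C.1.** *Let $a$ be holomorphic on $\mathcal U$ with $|a(\omega+\mathrm i\xi)|\le K(1+\|\omega\|)^t$, where $|t|\le K$. Then $f=\mathcal F^{-1}a$ is smooth away from zero, and for every multi-index $k$,*
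$$|\partial^kf(x)|\le C_k\int(1+\|\omega\|)^{t+|k|}e^{-(1+\|\omega\|)\|x\|/(2K)}d\omega.$$
*In particular, all derivatives decay exponentially. If $d+t+|k|\ge1$, then*
$$|\partial^kf(x)|\le C_k\|x\|^{-d-t-|k|}e^{-c\|x\|}.$$

*Proof.* Rotate so that $x$ points along the first axis, and multiply $a(z)$ by $e^{-\epsilon z'z}$. In the inversion integral, move the first coordinate to the contour $\omega_1+\mathrm i(1+\|\omega\|)/(2K)$ by Cauchy's theorem. On this contour the Jacobian and the Gaussian factor are bounded uniformly in $\epsilon\in(0,1]$, and $|e^{\mathrm iz'x}|=e^{-(1+\|\omega\|)\|x\|/(2K)}$. Let $\epsilon\to0$ and use dominated convergence. ∎

**Lemma C.2.** *Let $\theta\in\Theta$, and consider a grid of cubes of side $t>0$. For finitely many cubes $Q$, let $\mu_Q$ be a signed measure on $Q$ annihilating $\mathcal P$. Then, for every grid cube $I$,*
$$\|\theta*\mu_Q\|_{L^2(I)}\le C\|\mu_Q\|\,t^{\alpha-d/2}\big(1+\operatorname{dist}(I,Q)/t\big)^{-d-1},$$
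*and*
$$\Big\|\theta*\sum_Q\mu_Q\Big\|_2^2\le Ct^{2\alpha-d}\sum_Q\|\mu_Q\|^2.$$
*The same bounds hold for $\theta(-\,\cdot)$.*

*Proof.* The vanishing moments give $|\mathcal F\mu_Q(\omega)|\le C\|\mu_Q\|\min\{1,(t\|\omega\|)^{\varrho+1}\}$. We also have $|\mathcal F\theta(\omega)|\le K\|\omega\|^{-\alpha}$ and $d/2<\alpha\le\varrho$. Plancherel's theorem then gives $\|\theta*\mu_Q\|_2\le C\|\mu_Q\|t^{\alpha-d/2}$.

At a point $v$ at distance $D\ge t$ from $Q$, Taylor's formula and Lemma C.1 give
$$|\theta*\mu_Q(v)|\le C\|\mu_Q\|t^{\varrho+1}D^{\alpha-d-\varrho-1}\le C\|\mu_Q\|t^{\alpha-d}(D/t)^{-d-1}.$$
These two estimates prove the first bound. The second follows from the triangle inequality on each $I$ and Young's inequality on $\mathbb Z^d$. Finally, $\Theta$ is invariant under reflection. ∎

**Lemma C.3.** *There is a set $\Theta_n\subset\Theta$ with at most $\exp(C(\log n)^{2d+4})$ elements and the following property. For every $\theta\in\Theta$ of order $\alpha$, some $\tilde\theta\in\Theta_n$ of order $\tilde\alpha$ satisfies*
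$$|\tilde\alpha-\alpha|\le\frac1{\log n},\qquad\Big|\frac1{\mathcal F\tilde\theta(\omega)}-\frac1{\mathcal F\theta(\omega)}\Big|\le e^{-\log^2n}(1+\|\omega\|)^{K+1}\quad\text{for all }\omega\in\mathbb R^d.$$

*Proof.* Put $l=\log^2n$. By (2.2), the second inequality is automatic for $\|\omega\|\ge2Ke^l$. Cover the remaining ball by $O(l)$ cubes, where a cube with center $\omega_0$ has side $c(1+\|\omega_0\|)$. Take $c$ so small that the polydisc about $\omega_0$ with radius twice this side lies in $\mathcal U$.

On that polydisc, $(1+\|\omega_0\|)^{-K}/\mathcal F\theta$ is bounded. By Cauchy's estimates, on the cube it is within $e^{-2l}$ of its Taylor polynomial of degree $O(l)$. In rescaled coordinates this polynomial has $O(l^d)$ bounded coefficients.

Round these coefficients to precision $e^{-2l}$, and round $\alpha$ to precision $1/\log n$. This divides $\Theta$ into at most $\exp(Cl^{d+2})$ classes. Choose one kernel from each nonempty class. ∎
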